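# A BAYES-OPTIMAL FINAL STEP FOR KERNEL SPECTRAL CLUSTERING OF HIGH DIMENSIONAL MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give an explicit replacement for the K-means objective whose global maximizer is Bayes-optimal. The data follow a mixture of a fixed number $K$ of Gaussians, with identity covariances and randomly oriented means at bounded distances, in dimension proportional to the sample size. The objective is computed from the normalized kernel Laplacian. It requires $K$ and a priori bounds on the parameters, but not the mixing weights or the geometry of the means. For generic means and all but countably many signal strengths above the information threshold, its maximizer attains the smallest possible asymptotic clustering error and estimates that error without labels. For two symmetric classes above the threshold, balanced soft K-means on the Laplacian returns the posterior probabilities for exactly one temperature and one value of the kernel's diagonal shift. That value excludes all monotone kernels and all kernels that are positive definite in every dimension. The results concern global maximizers, and no efficient algorithm is claimed.

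***Index Terms*—** Spectral clustering, K-means, indefinite kernels, Gaussian mixture models, TAP free energy

## 1. INTRODUCTION

Random matrix theory describes the isolated eigenpairs of kernel Laplacians of large Gaussian mixtures [1–3]. Kusmenko and Couillet [1] derive an error formula from this description, and point to the final K-means step as the next thing to improve. We ask what that step should optimize if it is to lose no information.

The best achievable mean squared error is known [4, 5]. With many classes, clustering is possible even when no eigenvalue is isolated [6], and message passing is then predicted to be suboptimal [4]. Spectral clustering has the optimal error exponent when the separation diverges [7], but this does not give the optimal error at bounded separation. Standard variational Bayes can report structure that is not there [8].

The natural candidate is the Thouless–Anderson–Palmer (TAP) free energy [9], whose stationary points correspond to fixed points of message passing. Its global optimum is harder to control. In $\mathbb Z_2$ synchronization, the global optimum was shown to be Bayes-optimal for large signal strength [10], and a Bayes-optimal local optimum exists everywhere above the threshold [11]. Global optimality is also known for linear regression with a spherical prior [12].

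We prove global optimality for $K$-class mixtures, with unknown parameters and for the misclassification loss. No isolated eigenvalue is required. We also show that the diagonal term in the approximation of [1], which only shifts the spectrum when covariances are equal, decides whether soft K-means returns the posterior.

The main step is to show that the exponential of the *maximized* objective has mean $e^{o(n)}$ under pure noise. It therefore cannot exceed the true likelihood ratio by an exponential factor, whatever the law of the data. Exponential moments of Gaussian maxima were used for Hopfield models in [13]; see also [14] on large deviations of TAP maxima. Our comparison lemma is an exponential-moment counterpart of the asymptotic matrix Gordon inequality of [15]. Like that result it rests on the symmetry of overlap matrices [16], which we obtain by a variant of Talagrand's positivity argument [17]. The matching lower bound adapts the covering method of Belius [18]. Proofs are in Section 6.

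*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}A^TB$. Limits of random quantities, including $o(\cdot)$, are in probability. The constant $C$ may change from line to line.

## 2. SYSTEM MODEL

A parameter $\vartheta=(\Theta,\pi)$ consists of a matrix $\Theta=[\theta_1,\dots,\theta_K]\in\mathbb R^{k\times K}$ and a probability vector $\pi$. For a fixed $\kappa>0$, let
$$\mathcal P=\{\vartheta:\ \Theta\pi=0,\ \|\theta_a\|\le1/\kappa,\ \pi_a\ge\kappa\text{ for all }a\}.$$
The true parameter is $\vartheta^\circ$. We drop the superscript when no other parameter is in use.

The labels are i.i.d. with law $\pi$, and $J\in\{0,1\}^{n\times K}$ is their indicator matrix. The means are $\mu_a=U\theta_a/\sqrt p$, so their Gram matrix tends to $\Theta^T\Theta$. The data matrix is
$$X=H+W,\qquad H=U\xi^T/\sqrt p,\qquad \xi=J\Theta^T.$$
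Here $U\in\mathbb R^{p\times k}$ and $W\in\mathbb R^{p\times n}$ are standard Gaussian, and $U,W,J$ are independent. Put $\Sigma=\sum_a\pi_a\theta_a\theta_a^T$.

Let $G=X^TX/p$ and $P=I_n-\mathbb 1_n\mathbb 1_n^T/n$. As in [1], set $A_{ij}=f((PGP)_{ij})$, $D=\operatorname{diag}(A\mathbb 1_n)$ and
$$L'=n\frac{f(0)}{f'(0)}\Big(D^{-1/2}AD^{-1/2}-\frac{D^{1/2}\mathbb 1_n\mathbb 1_n^TD^{1/2}}{\mathbb 1_n^TD\mathbb 1_n}\Big).$$

**Assumption 1.** *The integers $K,k$ are fixed and $p/n\to c\in(0,\infty)$. The true parameter lies in $\mathcal P$ and $\Theta^\circ$ has rank $k$. The function $f$ is continuous, and of class $C^3$ near $0$, with $f(0)>0$ and $f'(0)\ne0$.*

This assumption holds throughout.

The optimal performance is described by a $k$-dimensional channel. For $\Gamma\succeq0$, let $b=\Gamma\theta_y+\Gamma^{1/2}g$, with $y\sim\pi$ and $g$ standard Gaussian. Define
$$\ell(b)=\sum_a\pi_ae^{\theta_a^Tb-\theta_a^T\Gamma\theta_a/2},\qquad \psi(\Gamma)=\mathbb E\log\ell(b).$$
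Let $\nu_\Gamma$ be the law of the posterior vector $(\mathbb P(y=a\mid b))_{a\le K}$. Consider the equations
$$\Gamma=Q(I+Q)^{-1},\qquad cQ=\int\Theta zz^T\Theta^T\,d\nu_\Gamma(z),\tag{1}$$
and assign to each solution the value
$$\Psi(Q)=\psi(\Gamma)+\tfrac c2\big[\operatorname{tr}\Gamma-\log\det(I+Q)\big].$$
Let $\mathcal Q^*$ be the set of solutions $Q$ that maximize $\Psi$.

Write $\mathcal L_s$ for the density of $X_s=sH+W$ with respect to the law of $W$. Miolane [5, Theorem 2] proves that $n^{-1}\mathbb E\log\mathcal L_s(X_s)$ converges to
$$\varphi(s)=\sup_{Q\succeq0}\inf_{\Gamma\succeq0}\Big\{\psi(\Gamma)+\tfrac c2\big[s^2\operatorname{tr}Q-\log\det(I+s^2Q)-\operatorname{tr}\Gamma Q\big]\Big\}.\tag{2}$$
He also proves that $\varphi(1)$ is the maximum of $\Psi$ over the solutions of (1), and that the same pairs achieve both extrema.

We call the model *regular* if $\varphi$ is differentiable at $1$. Since $\varphi$ is convex in $s^2$, all but countably many positive multiples of any $\Theta$ are regular. The model is *above the information threshold* if $\varphi(1)>0$.

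## 3. MAIN RESULTS

We need the following case of [1, Theorem 1].

**Lemma 1.** *With $\alpha=(f(1)-f(0)-f'(0))/f'(0)$, the matrix $\tilde G=L'-\alpha P$ satisfies $\|\tilde G-PGP\|\to0$.*

A *soft assignment* is a matrix $Z\in\mathbb R^{n\times K}$ whose rows $z_i$ are probability vectors. It is *hard* if its entries are $0$ or $1$. Given $\vartheta$ and $Z$, put
$$m=Z\Theta^T,\qquad Q=\frac{m^Tm}p,\qquad S=\frac1p\sum_{i,a}z_{ia}\theta_a\theta_a^T,\qquad B=(I+S)^{-1},$$
and $\mathrm{KL}(Z)=\sum_{i,a}z_{ia}\log(z_{ia}/\pi_a)$. Our objective is the TAP free energy in the form
$$\boxed{F_\vartheta(Z;\tilde G)=\tfrac12\operatorname{tr}(Bm^T\tilde Gm)-\tfrac p2\log\det(I+Q)-\mathrm{KL}(Z).}\tag{3}$$
The first term is a regularized between-cluster sum of squares, as in kernel K-means. Standard variational Bayes has $S$ in place of $Q$ in the second term.

For hard assignments $S=Q$, and integrating out $U$ gives
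$$\mathcal L_1(X)=\sum_{\sigma\text{ hard}}\exp F_{\vartheta^\circ}(\sigma;G).\tag{4}$$
A single soft assignment accounts for this whole sum, and optimizing over the parameter gains nothing more.

**Theorem 1.** *The three quantities*
$$\frac1n\log\mathcal L_1(X),\qquad \frac1n\max_ZF_{\vartheta^\circ}(Z;\tilde G),\qquad \frac1n\max_{\vartheta\in\mathcal P,\,Z}F_\vartheta(Z;\tilde G)$$
*all converge to $\varphi(1)$.*

Let $r(Q)=\operatorname{tr}Q^2(I+Q)^{-1}$. We study two estimators $(\hat\vartheta,\hat Z)$, both measurable functions of $X$.

- **Known parameter.** Here $\hat\vartheta=\vartheta^\circ$, and $\hat Z$ is any assignment that maximizes $F_{\vartheta^\circ}(\cdot\,;\tilde G)$ up to $o(n)$.
- **Unknown parameter.** Here $(\hat\vartheta,\hat Z)$ maximizes $F_\vartheta(Z;\tilde G)-\varepsilon_n\,p\,r(Q)$ over $\vartheta\in\mathcal P$ and $Z$, where $\varepsilon_n\to0$ sufficiently slowly. The required slowness does not depend on $\vartheta^\circ$.

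**Theorem 2.** *If the model is regular, then for either estimator the fitted centroids $\hat H=X\hat m\hat B\hat m^T/p$ satisfy*
$$\frac1n\,\mathbb E\big\|\hat H-\mathbb E[H\mid X]\big\|_F^2\to0.$$

We now turn to the labels. For a hard assignment $\sigma$, let $\operatorname{err}(\sigma)$ be the fraction of misclassified samples, minimized over renamings of the classes. Let $\hat\sigma$ put each sample in a class that maximizes $\hat z_{ia}$.

**Theorem 3.** *Suppose that the model is regular, that $k=K-1$, and that every matrix in $\mathcal Q^*$ is nonsingular. For either estimator there is a random permutation matrix $\Pi$ such that*
$$\frac1n\big(J^Tv-\Pi\hat Z^Tv\big)\to0\tag{5}$$
*for every sequence of $X$-measurable vectors $v\in[-1,1]^n$. Consequently, for every clustering method $\sigma=\sigma(X)$,*
$$\operatorname{err}(\hat\sigma)=1-\frac1n\sum_i\max_a\hat z_{ia}+o(1)\le\operatorname{err}(\sigma)+o(1).\tag{6}$$
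*Any two of these estimators $\hat Z$ agree up to a permutation of columns and $o(\sqrt n)$ in Frobenius norm.*

Equation (5) is the sense in which $\hat Z$ consists of the posterior probabilities: no statistic of the data correlates with the residual. By (6), the optimal error can be read off $\hat Z$.

The condition $k=K-1$ says that the $\theta_a$ are affinely independent. Nonsingularity then holds generically.

**Proposition 1.** *Let $k=K-1$. Suppose there is no partition of the classes into $d$ groups, $1<d<K$, for which every difference $\theta_a-\theta_b$ within a group is orthogonal to the $\pi$-barycenter of every group. Then, above the information threshold, every matrix in $\mathcal Q^*$ is nonsingular. The hypothesis is vacuous for $K=2$. For each $\pi$, it holds for Lebesgue-almost every centered $\Theta$.*

For the regular simplex with equal weights and $K\ge3$, this sufficient condition fails. Theorems 1 and 2 still apply, but nonsingularity in Theorem 3 must be checked on (1).

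## 4. SPECIAL CASE

Take the two-class example of [1] with equal covariances: $K=2$, $\pi_1=\pi_2=\frac12$, and $\theta_1=-\theta_2=\sqrt\rho$. Assume $\rho^2>c$. The equations
$$q=\mathbb E\tanh(\gamma+\sqrt\gamma g),\qquad \gamma=\frac{\rho^2q}{c+\rho q}\tag{7}$$
then have a unique positive solution.

Write $t_i=z_{i1}-z_{i2}$, and let $\operatorname{Ent}(t)$ be the sum of the entropies of the rows of $Z$. Balanced soft K-means on the Laplacian, at inverse temperature $\beta>0$, maximizes
$$\mathcal K(t)=\tfrac\beta2\,t^TL't+\operatorname{Ent}(t),\qquad t\in[-1,1]^n,\quad \mathbb 1_n^Tt=0.$$
This objective has no correction term. The kernel can supply it.

**Theorem 4.** *In this model, suppose that*
$$\beta=\frac{\rho c}{c+\rho},\qquad \frac{f(1)-f(0)}{f'(0)}=-\frac{\rho(1-q)}{c+\rho q}.\tag{8}$$
*Then any measurable maximizer $t^\circ$ of $\mathcal K$ satisfies (5). Its signs have error tending to the optimal value $\Phi(-\sqrt\gamma)$, where $\Phi$ is the standard normal distribution function.*

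*If either equality in (8) fails, there is $\delta>0$ such that, with probability tending to one, every maximizer of $\mathcal K$ lies at distance at least $\delta\sqrt n$ from $\pm t^\circ$.*

The second ratio in (8) is negative. It is nonnegative for every monotone $f$, including the sigmoid kernel used in [1]. It is at least $1$ for kernels that are positive definite in every dimension, since their Taylor coefficients are nonnegative. None of these kernels returns the posterior probabilities. A kernel that does is
$$f(x)=1+x-\frac{c+\rho}{c+\rho q}\,x^3.$$
The converse in Theorem 4 concerns the probabilities. It does not bound the error of their signs.

## 5. CONCLUSIONS

For mixtures with identity covariances, the kernel Laplacian retains what is needed for optimal clustering. Under the conditions of Theorem 3, the objective (3) extracts it and reports its own error rate, without knowing the parameters. For two symmetric classes the same is achieved by soft K-means with a suitable indefinite kernel. Unequal covariances remain open, as does efficient maximization, which is not expected to be possible in the hard phase of [4].

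## 6. APPENDIX: PROOFS

### 6.1. Proof of Lemma 1

Let $w_i$ be the columns of $W$. With probability tending to one, uniformly in $i\ne j$,
$$(PGP)_{ij}=\frac{w_i^Tw_j}p+O\Big(\frac{\log n}n\Big),\qquad \frac{w_i^Tw_j}p=O\Big(\sqrt{\frac{\log n}n}\Big).$$
The diagonal entries tend uniformly to $1$. By [3, Theorem 2.1] for the kernel $x^2$, the zero-diagonal matrix with entries $(w_i^Tw_j/p)^2-1/p$ has norm $o(1)$.

Taylor expansion, with off-diagonal errors $O(n^{-3/2}\log^2n)$, gives
$$A=\Big(f(0)+\frac{f''(0)}{2p}\Big)\mathbb 1_n\mathbb 1_n^T+A_1,\qquad \|A_1-f'(0)(PGP+\alpha I)\|\to0.$$
Since $PGP\mathbb 1_n=0$, every degree is $nf(0)+O(\log n)$.

The matrix $A-A\mathbb 1_n\mathbb 1_n^TA/(\mathbb 1_n^TA\mathbb 1_n)$ annihilates $\mathbb 1_n$. On $\mathbb 1_n^\perp$ its quadratic form is that of $A_1$, up to $O(1/n)$. Multiplying on both sides by $D^{-1/2}$ proves the lemma. ∎

### 6.2. A Gaussian comparison

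**Lemma 2.** *Let $\Gamma,Q\succeq0$ be $k\times k$ matrices of norm at most $C$. Let $\mathcal T$ be a nonempty set of pairs $(u,m)\in\mathbb R^{p\times k}\times\mathbb R^{n\times k}$ with*
$$\|u^Tu-p\Gamma\|+\|m^Tm-pQ\|\le C,$$
*and let $v:\mathcal T\to\mathbb R$ be bounded above. For independent standard Gaussian matrices $h,g$,*
$$\log\mathbb E\,e^{\sup_{\mathcal T}[\langle W,um^T\rangle/\sqrt p+v]}\le\log\mathbb E\,e^{\sup_{\mathcal T}[\langle hQ^{1/2},u\rangle+\langle g\Gamma^{1/2},m\rangle+v]}-\frac p2\operatorname{tr}\Gamma Q+o(n),$$
*uniformly in $\Gamma,Q,\mathcal T,v$.*

*Proof.* With an additional standard Gaussian scalar $g_0$, put
$$V_1=\frac{\langle W,um^T\rangle}{\sqrt p}+g_0\sqrt{p\operatorname{tr}\Gamma Q},\qquad V_0=\langle hQ^{1/2},u\rangle+\langle g\Gamma^{1/2},m\rangle.$$
We must compare $\log\mathbb E\exp\sup(V_i+v)$ for $i=1$ and $i=0$.

*Reduction.* Replace $\mathcal T$ by an $\epsilon\sqrt n$-net of size at most $e^{C_\epsilon n}$, and $v$ by its supremum on the ball around each net point. The suprema move by at most $C\epsilon\sqrt n(\|W\|+\|g\|+\|h\|)$. They are $O(\sqrt n)$-Lipschitz functions of Gaussian variables. Gaussian concentration and Hölder's inequality, with exponents $1+\epsilon$ and $1+1/\epsilon$, show that the log-moments move by $O(\epsilon n)$.

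Next replace each supremum by $\zeta\log\sum\exp(\cdot/\zeta)$, at a cost of at most $\zeta C_\epsilon n$. It now suffices to treat fixed $\epsilon$ and fixed $\zeta\in(0,1)$.

*Perturbation.* For two points of $\mathcal T$, write
$$R_u=u^Tu'/p,\qquad R_m=m^Tm'/p,\qquad a=\|R_u-R_u^T\|_F^2.$$
Each power $a^d$ equals $\langle N_d,R_u^{\otimes2d}\rangle$ for a fixed symmetric matrix $N_d$. Splitting $N_d$ into positive and negative parts writes $a^d$ as a difference of two covariance kernels. Their diagonal values are constant up to $O(1/n)$.

List all these kernels, rescaled to be bounded by $1$, as $\varkappa_1,\varkappa_2,\dots$. Let $\eta_j$ be independent centered Gaussian fields with these covariances. For $x_j\in[1,2]$ and $\lambda_j=n^{1/4}2^{-j}x_j$, set
$$\mathcal Z=\sum_{\mathcal T}\exp\Big(\frac{\sqrt tV_1+\sqrt{1-t}V_0+v}\zeta+\sum_j\lambda_j\eta_j\Big),\qquad Y(t,x)=\log\mathbb E\mathcal Z^\zeta.$$
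By Jensen's inequality, the fields $\eta_j$ change $Y$ by $O(\sqrt n)$.

Let $\mathbf E$ average over the disorder tilted by $\mathcal Z^\zeta$, and over independent replicas $\tau^1,\tau^2,\dots$ from the Gibbs measure of $\mathcal Z$. The covariances of $V_1$ and $V_0$ differ by $\Delta=p\langle\Gamma-R_u,Q-R_m\rangle$. The symmetric parts of both factors are positive semidefinite up to $O(1/n)$. Gaussian integration by parts gives
$$\partial_tY=\frac1{2\zeta}\mathbf E\big[\Delta_{11}-(1-\zeta)\Delta_{12}\big]\le\frac C\zeta\big(1+p\,\mathbf E\sqrt{a_{12}}\big).$$
It remains to prove that $\mathbf Ea_{12}\to0$ on average over independent uniform $t,x_1,x_2,\dots$.

*Symmetry of the overlap.* We have $|\partial_{\lambda_j}Y|\le2\lambda_j$ and $\partial^2_{\lambda_j}Y\ge\zeta^2\mathbf{Var}\,\eta_j(\tau^1)$. Hence these variances have average at most $C/\zeta^2$.

Suppose the claim fails along a subsequence. By Markov's inequality we can choose $(t_n,x_n)$ so that $\mathbf Ea_{12}$ stays bounded away from zero while each variance stays bounded.

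For a bounded function $\phi$ of $N$ replicas, integration by parts gives
$$\mathbf E\,\phi\,\eta_j(\tau^1)=\lambda_j\mathbf E\,\phi\Big(\sum_{l\le N}\varkappa_j(\tau^1,\tau^l)-(N-\zeta)\varkappa_j(\tau^1,\tau^{N+1})\Big).$$
The left side equals $\mathbf E\phi\,\mathbf E\eta_j(\tau^1)+O(1)$, and $\lambda_j\to\infty$. So any weak limit of the array $(a_{ll'})$ satisfies the Ghirlanda–Guerra identities
$$(N-\zeta)\mathbf E\,\phi\,\chi(a_{1,N+1})=(1-\zeta)\mathbf E\phi\;\mathbf E\chi(a_{12})+\sum_{l=2}^N\mathbf E\,\phi\,\chi(a_{1l}).$$
These hold first for polynomials $\chi$ and continuous functions $\phi$ of the first $N$ rows and columns. They then extend to bounded measurable functions.

Choose $\delta>0$ with $\omega=\mathbf P(a_{12}>\delta)>0$, and call two replicas adjacent if $a>\delta$. The identities give
$$\mathbf P(1\text{ is adjacent to }2,\dots,N)=\prod_{j=1}^{N-1}\Big(1-\frac{(1-\zeta)(1-\omega)}{j-\zeta}\Big)\ge C^{-1}N^{-(1-\zeta)(1-\omega)}.\tag{9}$$

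On the other hand, cliques have bounded size. By Ramsey's theorem, a large enough clique contains $2N_1$ points whose overlaps $R_u$, taken in increasing order of indices, are all within $\epsilon'$ of one matrix $R$. Let $\bar u,\bar u'$ be the averages of $u/\sqrt p$ over the first and second halves. Then
$$\bar u^T\bar u'=R+O(\epsilon'),\qquad \|\bar u-\bar u'\|_F^2=O(\epsilon'+1/N_1).$$
Thus $R$ is close to the symmetric matrix $\bar u^T\bar u$. This contradicts adjacency for small $\epsilon'$ and large $N_1$.

Among $N$ replicas, those adjacent to all others form a clique. By exchangeability, the probability in (9) is $O(1/N)$. This is a contradiction. ∎

### 6.3. The maximized objective under pure noise

Write $\Gamma=u^Tu/p$ and
$$F_\vartheta(u,Z;X)=\frac{\langle X,um^T\rangle}{\sqrt p}-\frac p2\operatorname{tr}\Gamma(I+S)-\frac p2\log\det(I+Q)-\mathrm{KL}(Z).$$
The maximum over $u$ is $F_\vartheta(Z;G)$, attained at $u=XmB/\sqrt p$. Since $\|X\|=O(\sqrt n)$ with probability tending to one, we may restrict to $\operatorname{tr}\Gamma\le C_0$ for a large constant $C_0$.

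The *type* of $(\vartheta,u,Z)$ is $(\vartheta,\Gamma,\nu)$, where $\nu$ is the empirical law of the rows of $Z$. Types range over a compact metric space. To a type we attach $Q=c^{-1}\int\Theta zz^T\Theta^Td\nu$. We call the type *consistent* if $\Gamma=Q(I+Q)^{-1}$ and $\nu=\nu_\Gamma$, where $\nu_\Gamma$ is computed with parameter $\vartheta$.

**Lemma 3.** *For every closed set $\mathcal A$ of types,*
$$\limsup_n\frac1n\log\mathbb E\exp\sup_{\text{type}\in\mathcal A}F_\vartheta(u,Z;W)\le0.$$
*The inequality is strict if $\mathcal A$ contains no consistent type.*

*Proof.* By compactness, it suffices to consider small neighborhoods of one type $(\vartheta,\Gamma,\nu)$. Split the corresponding triples into polynomially many sets on which $u^Tu$ and $m^Tm$ vary by $O(1)$. Apply Lemma 2 to each set, taking for $v$ the supremum of the deterministic terms of $F$ given $(u,m)$.

Fix a symmetric matrix $\Lambda\succ Q$ and a continuous function $\chi$ on the simplex. Add and subtract $\frac12\operatorname{tr}(u\Lambda u^T)$ and $\sum_i\chi(z_i)$. Then drop the constraints, letting $\vartheta$ vary within the neighborhood separately in each row. The expectation factorizes over the rows of $h$ and $g$, and
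$$\mathbb E\exp\max_u\big[\langle hQ^{1/2},u\rangle-\tfrac12\operatorname{tr}(u\Lambda u^T)\big]=\det(I-Q\Lambda^{-1})^{-p/2}.$$
By dominated convergence, as the neighborhood shrinks, the resulting bound tends to
$$\begin{aligned}\mathcal E(\Lambda,\chi)={}&\tfrac c2\big[\operatorname{tr}\Gamma(\Lambda-I-Q)-\log\det(I-Q\Lambda^{-1})-\log\det(I+Q)\big]-\int\chi\,d\nu\\&+\log\mathbb E\exp\max_z\Big[\sum_az_a\Big(\theta_a^T\Gamma^{1/2}g-\tfrac12\theta_a^T\Gamma\theta_a-\log\frac{z_a}{\pi_a}\Big)+\chi(z)\Big].\end{aligned}$$

Take $\Lambda=I+Q$ and $\chi=0$. The first line vanishes, and the second equals $\log\mathbb E\,\ell(\Gamma^{1/2}g)=0$. This proves the first assertion.

At the same point, the gradient in $\Lambda$ is $\frac c2[\Gamma-Q(I+Q)^{-1}]$. The derivative in the direction $\chi$ is $\int\chi\,d(\nu_\Gamma-\nu)$. Indeed, the unique maximizing $z$ is the posterior vector, and tilting the law of $\Gamma^{1/2}g$ by $\ell$ gives the law of $b$. For an inconsistent type, one of these derivatives is nonzero, so $\mathcal E$ takes a negative value. ∎

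### 6.4. The matching lower bound

**Lemma 4.** $\log\mathcal L_1(X)\le\max_ZF_{\vartheta^\circ}(Z;G)+o(n)$.

*Proof.* Condition on $U$ and $J$, and fix an integer $N$. For each hard $\sigma$ we construct subspaces $E_j\subset\mathbb R^n$, convex sets $\mathcal C_j\ni\sigma$, and soft assignments $Z_j$.

Let $E_0$ be spanned by $\mathbb 1_n$ and the columns of $\xi$, and let $\mathcal C_{-1}$ contain all soft assignments. Given $E_j$, with Gram–Schmidt basis matrix $O_j$, proceed as follows.

- Let $\mathcal C_j$ consist of the $Z\in\mathcal C_{j-1}$ for which all entries of $O_j^TZ-\lfloor O_j^T\sigma\rfloor$ lie in $[0,1]$.
- Let $Z_j$ minimize $\mathrm{KL}$ on $\mathcal C_j$, and put $m_j=Z_j\Theta^T$.
- Obtain $E_{j+1}$ by adjoining to $E_j$ the columns of $m_j$ and $Gm_j$.

Up to level $N$, the construction depends on $\sigma$ only through integer data with at most $n^{C_N}$ possible values.

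The function $\mathrm{KL}$ is $1$-strongly convex and bounded by $Cn$. Therefore $\mathrm{KL}(Z_{j+1})-\mathrm{KL}(Z_j)\ge\frac12\|Z_{j+1}-Z_j\|_F^2$, and some $j<N$ has $\|Z_{j+1}-Z_j\|_F^2\le Cn/N$. For that $j$, let $P_E$ project onto $E_{j+1}$. For large $n$,
$$\|P_E(\sigma-Z_j)\|_F\le\delta\sqrt n,\qquad \delta=C/\sqrt N.$$

Put $e=(I-P_E)\sigma\Theta^T$. Then $\|\sigma\Theta^T-m_j-e\|_F\le C\delta\sqrt n$, and
$$m_j^TGe=0,\qquad S_\sigma=S_{Z_j}+O(\delta),\qquad S_\sigma-e^Te/p=Q_{Z_j}+O(\delta).$$
Write $\pi(\sigma)$ for the prior probability of $\sigma$. On the event $\|G\|\le C$, substitution in (3) gives
$$e^{F(\sigma)}\le e^{F(Z_j)+C\delta n}\,e^{\mathrm{KL}(Z_j)}\pi(\sigma)\,\Omega_j(\sigma),\tag{10}$$
where
$$\Omega_j(\sigma)=\exp\big(\tfrac12\operatorname{tr}B_\sigma e^TGe\big)\det\big(I-B_\sigma e^Te/p\big)^{p/2}.$$

Now fix $j$ and the integer data up to level $j$. The construction reads $W$ only through the adaptive linear queries $Xm_l$ and $X^T(Xm_l)$, $l\le j$. Condition on these.

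The columns of $e$ are orthogonal to those of $\xi$, $m_l$ and $Gm_l$. Hence $Xe$ has the conditional law of $\tilde We$ projected orthogonally to the columns of the $Xm_l$, where $\tilde W$ is a fresh Gaussian matrix. A Gaussian integral shows that $\Omega_j(\sigma)$ has conditional mean at most $1$.

Also, the prior mass of $\mathcal C_j$ is at most $e^{-\mathrm{KL}(Z_j)}$. To see this, condition the prior on $\mathcal C_j$. Its mean lies in $\mathcal C_j$, and its relative entropy is at least the sum of the relative entropies of its marginals.

Thus $\sum_{\sigma\in\mathcal C_j}e^{\mathrm{KL}(Z_j)}\pi(\sigma)\Omega_j(\sigma)$ has mean at most $1$. By Markov's inequality, its sum over all $j$ and all integer data is at most $e^{\sqrt n}$ with probability tending to one. Sum (10) over $\sigma$, use (4), and let $N\to\infty$. ∎

### 6.5. Proofs of Theorems 1 and 2

**Concentration.** By (4), applied with $s\Theta$, the gradient of $\log\mathcal L_s$ has Frobenius norm at most $\sqrt k\|X_s\|$. The Gaussian Poincaré inequality gives variance $O(n)$ conditionally on $U,J$.

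The conditional mean depends only on $U^TU/p$ and the class frequencies, which converge. Changing these by $o(1)$ moves $H$ by $o(\sqrt n)$, after a rotation and a permutation. Hence $n^{-1}\log\mathcal L_s(X_s)\to\varphi(s)$.

**The value.** For any nonnegative function $\Upsilon$, we have $\mathbb E[\Upsilon(X_s)/\mathcal L_s(X_s)]=\mathbb E\Upsilon(W)$. Lemma 3 and Markov's inequality therefore give
$$\sup_{\vartheta,u,Z}F_\vartheta(u,Z;X_s)\le n\varphi(s)+o(n).\tag{11}$$
With Lemma 4, this proves Theorem 1 with $G$ in place of $\tilde G$.

Call a measurable pair $(\hat\vartheta,\hat Z)$ a *near-maximizer* if $F_{\hat\vartheta}(\hat Z;G)\ge n\varphi(1)-o(n)$. Put $\hat u=X\hat m\hat B/\sqrt p$. By the strict part of Lemma 3, the type of every near-maximizer approaches the set of consistent types. In particular $\hat m^T\mathbb 1_n=o(n)$, because $\nu_\Gamma$ has mean $\pi$.

**Passing to the Laplacian.** Let $X'=H+W(2P-I)$, which has the law of $X$. Since $\xi^T\mathbb 1_n=o(n)$, we have $\|XP-(X+X')/2\|=o(\sqrt n)$. Lemma 1 and convexity in the data give, uniformly in $\vartheta$ and $Z$,
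$$F_\vartheta(Z;\tilde G)\le\tfrac12F_\vartheta(Z;G)+\tfrac12F_\vartheta(Z;X'^TX'/p)+o(n).$$
Moreover, at a near-maximizer the values for $G$ and $\tilde G$ differ by $o(n)$. This proves Theorem 1. It also shows that both estimators of Section 3 are near-maximizers.

**The norm of the fit.** At a consistent type, $cS=\Sigma$, and the average of $\sum_az_a\log(z_a/\pi_a)$ equals $\frac12\operatorname{tr}\Gamma\Sigma-\psi(\Gamma)$. At the optimal $u$,
$$F=\tfrac p2\operatorname{tr}\Gamma(I+S)-\tfrac p2\log\det(I+Q)-\mathrm{KL}(Z).$$
So the limiting value of $F/n$ at a consistent type is $\Psi(Q)$. For the known-parameter estimator, $\hat Q$ therefore approaches $\mathcal Q^*$.

Assume regularity from now on. Holding $Q\in\mathcal Q^*$ fixed in (2) gives a smooth lower bound for $\varphi$ that touches it at $1$. Differentiating gives $c\,r(Q)=\varphi'(1)$.

For the unknown-parameter estimator, let $\eta_n\to0$ bound the gap between the two normalized maxima of Theorem 1, with probability tending to one. This sequence can be chosen independently of $\vartheta^\circ$. Indeed, Lemma 1 is uniform on $\mathcal P$, and nearby parameters can be coupled so that $H/\sqrt n$ and both normalized maxima change little. It thus suffices to consider finite nets of full-rank parameters.

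Take $\varepsilon_n\to0$ with $\eta_n/\varepsilon_n\to0$. Comparison with the exact known-parameter maximizer gives $c\,r(\hat Q)\le\varphi'(1)+o(1)$. Since $\hat H=\hat u\hat m^T/\sqrt p$, both estimators satisfy
$$\|\hat H\|_F^2=p\operatorname{tr}\hat\Gamma\hat Q=p\,r(\hat Q)+o(n)\le n\varphi'(1)+o(n).$$

**The correlation with the truth.** Evaluating (11) at $(\hat\vartheta,\hat u,\hat Z)$ gives
$$(s-1)\langle H,\hat H\rangle\le n(\varphi(s)-\varphi(1))+o(n).$$
Letting $s\to1$ from both sides shows that $\langle H,\hat H\rangle/n\to\varphi'(1)$. The bound $\|\hat H\|_F\le C\|X\|$ provides uniform integrability, so
$$\mathbb E\|H-\hat H\|_F^2\le n(\operatorname{tr}\Sigma-\varphi'(1))+o(n).\tag{12}$$

**The lower bound.** Let $\mathsf D$ be any discrete function of $(H,X)$ with entropy $o(n)$. Observe also $X''=\sqrt\delta H+W''$, with fresh noise. The chain rule and the Gaussian capacity bound give
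$$I(H;X''\mid X)\le o(n)+\tfrac\delta2\,\mathbb E\|H-\mathbb E[H\mid X,\mathsf D]\|_F^2.$$
The left side is $n[\frac\delta2\operatorname{tr}\Sigma-\varphi(\sqrt{1+\delta})+\varphi(1)]+o(n)$. Letting $\delta\to0$ yields
$$\mathbb E\|H-\mathbb E[H\mid X,\mathsf D]\|_F^2\ge n(\operatorname{tr}\Sigma-\varphi'(1))-o(n).\tag{13}$$
With $\mathsf D$ constant, (12), (13) and Pythagoras' identity prove Theorem 2. ∎

### 6.6. Proofs of Theorem 3 and Proposition 1

First take the known-parameter estimator. With probability tending to one, $\hat Q$ and $\hat\Gamma$ have bounded inverses. Also $\hat B\to B_0=(I+\Sigma/c)^{-1}$.

**Step 1: no further direction carries information.** Let $v$ be $X$-measurable, with a bounded number of columns and with $\|v\|/\sqrt n$ bounded in probability. Let $P_u$ and $P_v$ project onto the column spaces of $\hat u$ and $[\hat m,v]$.

Let $\mathsf D$ record the integer parts of the coordinates of $P_uHP_v$ in $X$-measurable orthonormal bases. There are boundedly many coordinates, each with second moment $O(n)$. So $\mathsf D$ has entropy $O(\log n)$, and (13) gives
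$$\mathbb E\|H-P_uHP_v\|_F^2\ge n(\operatorname{tr}\Sigma-\varphi'(1))-o(n).$$
Since $\hat H=P_u\hat HP_v$, comparison with (12) shows that $\|P_u(H-\hat H)P_v\|_F=o(\sqrt n)$.

With $T=\hat u^TU/p$, this implies $T\xi^Tv=\hat\Gamma\hat m^Tv+o(n)$. The choice $v=\hat m$ shows that $T$ has a bounded inverse. Thus $R=T^{-1}\hat\Gamma$, which does not depend on $v$, satisfies
$$\xi^Tv=R\,\hat m^Tv+o(n).\tag{14}$$

**Step 2: $R$ preserves volume.** Given $X$ and $J$, the matrix $U$ is Gaussian with mean $X\xi B_J/\sqrt p$. Its rows are independent with covariance $B_J$, and $B_J\to B_0$. For $v=X^T\hat u/\sqrt p$, we therefore have $T=v^T\xi B_0/p+o(1)$.

Since $v^T\hat m=p\hat\Gamma\hat B^{-1}$, equation (14) gives $T=\hat\Gamma B_0^{-1}R^TB_0+o(1)$. Using $TR=\hat\Gamma$, we obtain $R^TB_0R=B_0+o(1)$. Hence $|\det R|\to1$.

**Step 3: $R$ permutes the classes.** Pass to a subsequence on which $R$ and the type converge jointly in distribution. Let $\mathcal S$ be the simplex with vertices $\theta_a$.

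Apply (14) with $v_i=\chi(\hat z_i)$, for a countable dense family of positive continuous functions $\chi$. Weighted averages of the rows of $\xi$ lie in $\mathcal S$. In the limit, almost surely,
$$R\,\frac{\int\Theta z\,\chi(z)\,d\nu_\Gamma}{\int\chi\,d\nu_\Gamma}\in\mathcal S.$$
The law $\nu_\Gamma$ has full support, because $\Gamma$ is nonsingular and the $\theta_a$ are affinely independent. Hence $R\mathcal S\subset\mathcal S$. The volumes are equal, so $R\mathcal S=\mathcal S$ and $R$ permutes the vertices.

It follows that $R\Theta=\Theta\Pi+o(1)$ for a random permutation matrix $\Pi$. The vector $J^Tv-\Pi\hat Z^Tv$ has coordinate sum zero, and its image under $\Theta$ is $o(n)$. Affine independence gives (5).

**Step 4: other estimators.** Let $(\vartheta',Z')$ be either estimator of Section 3. By Theorem 2, its fitted centroids are within $o(\sqrt n)$ of $\hat H$. Multiplying by $\hat u^T$ gives
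$$\|\hat m-m'R'\|_F=o(\sqrt n)$$
for a bounded matrix $R'$.

In any subsequential limit $\hat Q$ is nonsingular, so $R'$ and $Q'$ are nonsingular too. Then $\Theta'$ has rank $K-1$, and $\Theta'\pi'=0$ makes its columns affinely independent. Both limiting types are consistent, so the limiting laws of the rows of $\hat m$ and $m'$ have their whole simplices as supports.

Hence $R'^T$ maps one simplex onto the other, and so maps vertices to vertices. Barycentric coordinates are preserved. Thus $Z'$ and $\hat Z$ agree up to a permutation and $o(\sqrt n)$, and (5) holds for $Z'$.

**Step 5: the error.** Apply (5) to the columns of a hard assignment $\sigma(X)$. Maximizing over permutation matrices $\Pi'$,
$$1-\operatorname{err}(\sigma)=\frac1n\max_{\Pi'}\operatorname{tr}(\Pi'\hat Z^T\sigma)+o(1)\le\frac1n\sum_i\max_a\hat z_{ia}+o(1).$$
Equality holds for $\hat\sigma$. This proves (6). ∎

*Proof of Proposition 1.* Let $Q$ solve (1). Put $a$ and $b$ in the same group when $\Gamma(\theta_a-\theta_b)=0$, and let $d$ be the number of groups.

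Within a group, posterior probabilities are proportional to $\pi$. The posterior probabilities of the groups are linearly independent functions of the observation, being distinct exponentials divided by a common factor. By (1), the range of $Q$ is thus the span of the group barycenters, which has dimension $d-1$.

This is also the range of $\Gamma$, so all differences within groups are orthogonal to it. The hypothesis forces $d=1$ or $d=K$. If $d=1$, then $Q=0$ and $\Psi(Q)=0<\varphi(1)$. So every maximizer has $d=K$ and is nonsingular.

Finally, each excluded partition imposes a nontrivial polynomial equation on $\Theta$. ∎

### 6.7. Proof of Theorem 4

With $Q=\rho q/c$ and $\gamma=\rho\Gamma$, system (1) becomes (7). The map $\gamma\mapsto\mathbb E\tanh(\gamma+\sqrt\gamma g)$ is increasing and concave, with slope $1$ at zero [19]. For $\rho^2>c$, there is therefore exactly one positive solution.

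Viewed as a function of $\Gamma=Q/(1+Q)$, the potential $\Psi$ has derivative $\frac\rho2[\mathbb E\tanh(\gamma+\sqrt\gamma g)-cQ/\rho]$. This is positive between zero and the positive solution, which is thus the unique maximizer. Uniqueness implies regularity [5, Proposition 2 and its proof], so Theorem 3 applies.

For balanced $t$, uniformly,
$$F_{\vartheta^\circ}=\frac{\beta_*}2t^TGt-\frac p2\log\Big(1+\frac{\rho\|t\|^2}p\Big)+\operatorname{Ent}(t)-n\log2+o(n),$$
where $\beta_*=\rho c/(c+\rho)$. The logarithmic term is convex in $\|t\|^2$. Its slope at $\|t\|^2=nq$ tends to $\beta_*\alpha_*/2$, where $\alpha_*=-(c+\rho)/(c+\rho q)$.

Condition (8) says that $(\beta,\alpha)=(\beta_*,\alpha_*)$. By Lemma 1 and the tangent inequality, there is then a constant $C_n$ with
$$\mathcal K(t)+C_n\le F_{\vartheta^\circ}+o(n).$$
Equality holds up to $o(n)$ whenever $\|t\|^2/n\to q$.

The maximizer of $F_{\vartheta^\circ}$ has this property, and its mean $\bar t$ tends to zero. Replacing it by $(t-\bar t\,\mathbb 1_n)/(1+|\bar t|)$ balances it at a cost of $o(n)$. Hence every maximizer $t^\circ$ of $\mathcal K$ is a known-parameter estimator.

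Its empirical law converges to that of $\tanh(\gamma y+\sqrt\gamma g)$, with $y=\pm1$ uniform. Theorem 3 now gives (5) and the error $\Phi(-\sqrt\gamma)$.

For the converse, we may take $t^\circ$ to be the exact maximizer for $\beta_*$ and the matrix $PGP+\alpha_*P$. Let $t$ maximize $\mathcal K$ for $(\beta,\alpha)$. Both are interior points, since entropy has infinite slope at the boundary. For scalar Lagrange multipliers $\lambda^\circ,\lambda$,
$$\operatorname{artanh}t_i^\circ=\beta_*(PGPt^\circ)_i+\beta_*\alpha_*t_i^\circ+\lambda^\circ,\qquad t_i=\tanh\big(\beta(L't)_i+\lambda\big).$$
Eliminate $PGPt^\circ$ and use that $\tanh$ is $1$-Lipschitz. For some scalar $\lambda'$,
$$\frac1n\sum_i\Big[t_i^\circ-\tanh\Big(\frac\beta{\beta_*}\operatorname{artanh}t_i^\circ+\beta(\alpha-\alpha_*)t_i^\circ+\lambda'\Big)\Big]^2\le\frac Cn\|t-t^\circ\|^2+o(1).$$
The limiting law of the entries of $t^\circ$ has a positive density on $(-1,1)$, and the functions $\operatorname{artanh}x$, $x$ and $1$ are linearly independent. Unless $(\beta,\alpha)=(\beta_*,\alpha_*)$, the left side is therefore bounded away from zero, uniformly in $\lambda'\in[-\infty,\infty]$. The same argument applies to $-t^\circ$. ∎
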